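# Capacity and coding level in a balanced memory network: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Roudi and Latham reduced a balanced attractor network to a few mean field equations and drew two conclusions from them. A memory can be held at a low firing rate only if enough neurons take part in it, and the number of memories is proportional to the number of excitatory connections per neuron. We give a short proof of the equations, the stability criterion and both conclusions, under the Gaussian assumption on which the original analysis rests. One integration by parts replaces the loop corrections, and solving for the memory strength replaces the nullclines. The Cauchy–Schwarz inequality turns the capacity estimate into an explicit bound. For gain functions with finitely many values we also prove the Gaussian assumption.

---

A network can hold an item in working memory by keeping a group of neurons active after the stimulus has gone [2]. To be a model of cortex, it must do so at low rates, with sparse connections, and with excitation and inhibition nearly cancelling [3]. Capacity was first computed for binary neurons, with full [4] and then diluted [5] connectivity. Latham and Nirenberg [6] later showed that inhibition can stabilize low-rate memories when each memory involves a finite fraction of the neurons.

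Roudi and Latham [1] brought these strands together. Their argument has four main steps. They control feedback through the unretrieved memories by a Taylor expansion and the spectrum of a random matrix. They locate equilibria from the shapes of two nullclines. They extract stability from a cubic characteristic equation. Finally, they estimate capacity by asking when two input distributions overlap.

Here each step is replaced by something shorter.

1. The variance $\omega^2$ of the feedback obeys an exact identity. Gaussian integration by parts turns it into $\omega^2=\lambda_0\omega^2$, so the feedback vanishes unless its gain $\lambda_0$ equals one.
2. The memory strength is an explicit function of the overlap, $\beta=B(m)$. Existence, stability and the role of the coding level can all be read from its graph.
3. In one combination of the foreground and background rates, the large recurrent input cancels exactly. This exposes the slow eigenvalue.
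4. Retrieval requires the smoothed gain to have slope $1/\beta$ somewhere, and noise limits that slope. This bounds the capacity.

Several ingredients have precedents. The relation in step 1 is a limiting form of the noise self-consistency relation of [4,7], and the integration by parts is Stein's identity [8]. Roudi and Latham already invert the gain function to eliminate one variable. The formula for $B$ is a chord condition of the kind used by Betteti et al. [9, Theorem 1], whose rigorous analysis concerns symmetric, fully connected networks with exactly equicorrelated patterns. The optional Appendix III adapts the familiar first-moment count of fixed points in random asymmetric networks [10,11].

The result of [1] is a mean field result and is not stated there as a formal theorem. We state it in Section 2.2, with the same meaning of stability and capacity.

## 1 Model

There are $N=N_E+N_I$ neurons, in an excitatory population $E$ and an inhibitory population $I$. The rate of neuron $i$ in population $Q$ obeys

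$$
\tau_Q\dot\nu_i=-\nu_i+F_Q(h_i),\qquad h_i=\sum_j c_{ij}w_{ij}\nu_j+\sqrt K\,h_{Qex}. \tag{1}
$$

Each gain function $F_Q$ is nondecreasing and grows at most polynomially. Its infimum is $0$, and its supremum $\nu_Q^{\max}$ may be infinite.

Throughout, $z$ is a standard Gaussian and $\langle\cdot\rangle_Q$ is the average over the neurons in $Q$. For $\sigma_Q>0$, the smoothed gain $\bar F_Q(h)=\mathbb E F_Q(h+\sigma_Qz)$ is smooth. Differentiating the Gaussian density gives

$$
\sigma_Q\bar F_Q'(h)=\mathbb E\,[zF_Q(h+\sigma_Qz)]>0. \tag{2}
$$

### 1.1 Connectivity

The connections $c_{ij}$ are Bernoulli($c$), and the pattern bits $\xi_i^\mu$, for $i\in E$ and $1\le\mu\le p$, are Bernoulli($a$). All are independent, and $a\in(0,1)$ is the coding level. Put $K_Q=cN_Q$, $K=(K_E+K_I)/2$ and $\kappa_Q=K/K_Q$. For $i\in Q$ and $j\in R$,

$$
w_{ij}=\frac{\sqrt K J_{QR}}{K_R}+\mathbf 1_{Q=R=E}\,\frac{\beta}{K_E\,a(1-a)}\sum_{\mu=1}^p\xi_i^\mu(\xi_j^\mu-a).
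$$

As in the analysis of [1], the weights are not clipped. We take $\beta>0$, $h_{Qex}>0$, $J_{QE}>0>J_{QI}$ and $\det J>0$. The balanced rates $\nu_{Q0}$ are defined by

$$
J_{QE}\nu_{E0}+J_{QI}\nu_{I0}+h_{Qex}=0\qquad(Q=E,I),
$$

and are assumed to lie in $(0,\nu_Q^{\max})$.

We let $K\to\infty$, $c\to0$ and $p/K_E\to\alpha\in[0,\infty)$, with the $\kappa_Q$ and the remaining parameters fixed. In particular $p=o(N)$. A statement holds *typically* if it holds along every sequence of networks drawn from certain events whose probability tends to one.

## 2 Network equilibria

### 2.1 Signal, feedback and noise

Define the mean rates and overlaps by

$$
\nu_Q=\langle\nu\rangle_Q,\qquad m^\mu=\frac{\langle(\xi^\mu-a)\nu\rangle_E}{a(1-a)}.
$$

The first memory is the one to be retrieved, so we write $m=m^1$ and $\xi_i=\xi_i^1$. Excitatory neurons with $\xi_i=1$ form the foreground, and the rest form the background. The other memories are collected in the vectors $\eta_i=(\xi_i^\mu-a)_{\mu\ge2}$ and $b=(\beta m^\mu)_{\mu\ge2}$.

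Writing $c_{ij}=c+(c_{ij}-c)$ in (1) gives, exactly,

$$
h_i=h_E+\beta m\xi_i+y_i+x_i\quad(i\in E),\qquad h_i=h_I+x_i\quad(i\in I), \tag{3}
$$

where $y_i=b\cdot\eta_i$, $\;x_i=\sum_j(c_{ij}-c)w_{ij}\nu_j$, and

$$
h_Q=\sqrt K\,(J_{QE}\nu_E+J_{QI}\nu_I+h_{Qex})+\mathbf 1_{Q=E}\;a\sum_{\mu\ge2}b^\mu. \tag{4}
$$

The term $y_i$ is the feedback through the unretrieved memories, which is the source of loop corrections. The term $x_i$ is the noise due to sparse wiring.

A *balanced state* is a sequence of equilibria of (1) along which $h_Q$ and $\langle\nu^4\rangle_Q$ stay bounded and no other memory is active, meaning $\max_{\mu\ge2}|m^\mu|\to0$.

Roudi and Latham assume that the input fluctuations are Gaussian, and compute their variance by averaging over the $c_{ij}$ at fixed rates. We need this assumption only for $x_i$. The variance in question is

$$
v_Q=\Big\langle c(1-c)\sum_jw_{ij}^2\nu_j^2\Big\rangle_{i\in Q}.
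$$

For $j\in E$ put $S_j=c(1-c)\sum_{i\in E}w_{ij}^2$. Give each excitatory neuron the label $\ell_i=(\xi_i,y_i,S_i)$, and each inhibitory neuron the label $0$. At fixed rates, the labels do not involve the $c_{ij}$. A *test function* is Lipschitz, compactly supported and bounded by one.

**Assumption (G).** For $Q=E,I$ and every test function $\phi$,

$$
\langle\phi(x_i,\ell_i)\rangle_Q-\big\langle\mathbb E_z\,\phi(\sqrt{v_Q}\,z,\ell_i)\big\rangle_Q\to0 .
$$

### 2.2 Mean field equations and the main result

The mean field equations for $h_E,h_I,m,\sigma_E,\sigma_I$ are

$$
\nu_{E0}=(1-a)\bar F_E(h_E)+a\bar F_E(h_E+\beta m), \tag{5a}
$$

$$
m=\bar F_E(h_E+\beta m)-\bar F_E(h_E), \tag{5b}
$$

$$
\nu_{I0}=\bar F_I(h_I), \tag{5c}
$$

$$
\sigma_E^2=\Big(\kappa_EJ_{EE}^2+\frac{\alpha\beta^2}{1-a}\Big)q_E+\kappa_IJ_{EI}^2q_I, \tag{5d}
$$

$$
\sigma_I^2=\kappa_EJ_{IE}^2q_E+\kappa_IJ_{II}^2q_I. \tag{5e}
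$$

Here $q_E=\mathbb E F_E^2(h_E+\beta m\xi+\sigma_Ez)$, with $\xi$ an independent Bernoulli($a$) variable, and $q_I=\mathbb E F_I^2(h_I+\sigma_Iz)$. (In the final equations of [1], $\kappa_E$ also multiplies the $\alpha$ term. Equation (5d) agrees with the variance calculation that precedes them there.)

The *reduced equations* are (5a–c), with the $\sigma_Q$ held fixed. A *retrieval solution* has $m>0$, and a *background solution* has $m=0$. At a solution we write

$$
f_0=\bar F_E'(h_E),\quad f_1=\bar F_E'(h_E+\beta m),\quad \bar f=(1-a)f_0+af_1,\quad f_I=\bar F_I'(h_I).
$$

Stability refers to the three-variable dynamics of [1], in which the variances are frozen. In terms of the background and foreground rates, $r_0=\nu_E-am$ and $r_1=\nu_E+(1-a)m$, these dynamics are

$$
\tau_E\dot r_k=-r_k+\bar F_E(h_E+k\beta m)\quad(k=0,1),\qquad \tau_I\dot\nu_I=-\nu_I+\bar F_I(h_I), \tag{6}
$$

with $h_Q$ given by the first term of (4). A solution is *stable* if the Jacobian of (6) at its values of $h_E,h_I,m$ has all eigenvalues in the open left half-plane for all large $K$. We say that inhibition is *fast* at a solution if

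$$
\bar fJ_{EE}/\tau_E+f_IJ_{II}/\tau_I<0. \tag{7}
$$

The capacity is $p_{\max}=\alpha_{\max}K_E$, where $\alpha_{\max}$ is the supremum of the loads at which (5) has a stable retrieval solution.

Finally, let $H=\bar F_E^{-1}$ and $m_*=\min\{\nu_{E0}/a,\;(\nu_E^{\max}-\nu_{E0})/(1-a)\}$, and define

$$
B(m)=\int_{-a}^{1-a}H'(\nu_{E0}+tm)\,dt,\qquad 0\le m<m_*. \tag{8}
$$

**Theorem.**

**(a) Mean field equations.** Typically, every subsequence of a balanced state satisfying (G) has a further subsequence along which $h_E,h_I,m$ converge and the following holds. The inputs to background, foreground and inhibitory neurons become Gaussian, with means $h_E$, $h_E+\beta m$, $h_I$ and finite positive variances $\sigma_E^2$, $\sigma_E^2$, $\sigma_I^2$. Unless $\lambda_0:=\beta\bar f$ equals $1$, the mean rates tend to $\nu_{Q0}$ and the limits solve (5).

**(b) Equilibria and stability.** The reduced equations have exactly one background solution. Their retrieval solutions correspond to the roots of $B(m)=\beta$ in $(0,m_*)$. With fast inhibition:

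- The background is stable if $\beta<B(0)$ and unstable if $\beta>B(0)$.
- A retrieval solution is stable if $B'(m)>0$ and unstable if $B'(m)<0$.
- If $a<1/2$ and $\bar F_E''>0$ at the background, then $\min B<B(0)$. For every $\beta$ strictly between these values there are at least two retrieval solutions. For almost every such $\beta$, the smallest is unstable and the largest is stable.

**(c) Coding level.** Every retrieval solution has foreground rate $r_1<\nu_{E0}/a$. Conversely, fix $r_*\in(\nu_{E0},\nu_E^{\max})$. Let $\sigma_E$ range over a compact subset of $(0,\infty)$ on which $\bar F_E''>0$ wherever $\bar F_E<r_*$. Then there is an $a_*>0$, independent of $K$ and $\beta$, such that for $a<a_*$ no retrieval solution with $r_1\le r_*$ is stable.

**(d) Capacity.** Every retrieval solution of (5) satisfies

$$
\alpha\le(1-a)\min\Big\{\frac1a,\ \frac1{2\pi}\Big(\frac{\nu_E^{\max}}{\nu_{E0}}\Big)^2\Big\}. \tag{9}
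$$

Suppose that at $\alpha=0$, the load of a single memory, (5) has a retrieval solution satisfying (7) and $B'(m)>0$. Suppose also that the Jacobian of (5) is invertible there, which is automatic for almost all couplings. Then $0<\alpha_{\max}<\infty$. This number does not depend on $K$ or $N$, so $p_{\max}$ is proportional to $K_E$.

The case $\lambda_0=1$ is also excluded in [1], where it marks the instability of the unretrieved memories. Part (a) is proved in Appendix I and the stability criteria in Appendix II. We prove the rest now.

### 2.3 Solving for the memory strength

Equation (5c) determines $h_I$. Equations (5a,b) are equivalent to

$$
\bar F_E(h_E)=\nu_{E0}-am,\qquad \bar F_E(h_E+\beta m)=\nu_{E0}+(1-a)m.
$$

For $m=0$ they have the unique solution $h_E=H(\nu_{E0})$. For $m>0$ they require $m<m_*$. Applying $H$ and subtracting then gives

$$
\beta=\frac{H(\nu_{E0}+(1-a)m)-H(\nu_{E0}-am)}{m}=B(m). \tag{10}
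$$

The function $H$ tends to $-\infty$ at $0$ and to $+\infty$ at $\nu_E^{\max}$. Hence $B(m)\to\infty$ as $m\uparrow m_*$. From (8),

$$
B'(m)=\int_{-a}^{1-a}t\,H''(\nu_{E0}+tm)\,dt, \tag{11}
$$

and $H''$ has the sign opposite to that of $\bar F_E''$.

Under the last hypothesis of (b), $B'(0)=(\tfrac12-a)H''(\nu_{E0})<0$. So $B$ starts by falling and ends at infinity. Every level between $\min B$ and $B(0)$ is therefore attained at least twice, with $B'\le0$ at the first root and $B'\ge0$ at the last. Both inequalities are strict unless $\beta$ is a critical value of $B$. The critical values have measure zero by Sard's theorem, which completes (b).

For (c), the identity $(1-a)r_0+ar_1=\nu_{E0}$ with $r_0>0$ gives $r_1<\nu_{E0}/a$. For the converse, note that $H''<0$ on $(0,r_*)$. At $a=0$, the integral (11) is therefore negative for all $m\in[0,r_*-\nu_{E0}]$ and all the allowed $\sigma_E$. By continuity and compactness, it stays negative when $a$ is small and $0\le(1-a)m\le r_*-\nu_{E0}$. These are the solutions with $r_1\le r_*$. By Appendix II they are unstable, whether or not (7) holds. ∎

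For a sigmoidal gain, take $r_*$ to be the rate at the inflection point. A stable memory on the convex, subthreshold part of the gain is then impossible for $a<a_*$. By (b), it is possible for $\nu_{E0}/r_*\le a<1/2$. This is the coding level condition for irregular firing in [1].

### 2.4 Storage capacity

By (5b) and the mean value theorem, a retrieval solution has $\bar F_E'(h)=1/\beta$ at some $h\in(h_E,h_E+\beta m)$. By (2),

$$
\sigma_E/\beta=\mathbb E\,[zF_E(h+\sigma_Ez)].
$$

We bound the right side in two ways. Since $F_E$ is nonnegative and nondecreasing, $\mathbb E F_E^2(h+\sigma_Ez)\le q_E/a$, so Cauchy–Schwarz gives the bound $\sqrt{q_E/a}$. Discarding negative $z$ gives the bound $\nu_E^{\max}/\sqrt{2\pi}$. Together with (5d),

$$
\frac{\alpha\,q_E}{1-a}\le\frac{\sigma_E^2}{\beta^2}\le\min\Big\{\frac{q_E}{a},\ \frac{(\nu_E^{\max})^2}{2\pi}\Big\}.
$$

Since $q_E\ge\nu_{E0}^2$, this proves (9). For a saturating gain the bound is uniform in $a$, so capacity cannot grow like $1/a$, as [1] argued.

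For the lower bound, the implicit function theorem continues the given solution from $\alpha=0$ to all small $\alpha$. The strict inequalities (7) and $B'(m)>0$ persist, so $\alpha_{\max}>0$.

It remains to justify "almost all couplings". Multiply $(J_{QE},J_{QI},h_{Qex})$ by $s_Q>0$, which leaves the balanced rates unchanged, and set $\alpha=0$. Any $(m,\sigma_E,\sigma_I)\in(0,m_*)\times(0,\infty)^2$ determines $h_E,h_I,\beta$ by Section 2.3, and then $s_E,s_I$ by (5d,e). Solving (5) thus amounts to inverting a smooth map

$$
(m,\sigma_E,\sigma_I)\mapsto(\beta,s_E,s_I).
$$

By Sard's theorem, almost every $(\beta,s_E,s_I)$ is a regular value. At a regular value, every retrieval solution has an invertible Jacobian. ∎

This parametrization also shows that every retrieval solution of the reduced equations solves the full equations for suitable $s_E,s_I$.

### 2.5 An example: logistic gain

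The example in [1] takes $\bar F_E(h)=\nu^{\max}/(1+e^{-h/g})$ with $g>0$. Then

$$
H'(r)=\frac gr+\frac g{\nu^{\max}-r}
$$

is strictly convex, and by (8) so is $B$. For every $\beta\in(\min B,B(0))$ there are thus exactly two retrieval solutions. With fast inhibition, only the larger is stable. The upper boundary is $B(0)=g/[\nu_{E0}(1-\nu_{E0}/\nu^{\max})]$, the value found in [1].

The same example gives bistability in the full equations. Let $F_E$ and $F_I$ themselves be logistic, with $a<1/2$ and $\nu_{E0}<\nu^{\max}/2$, and take $\beta$ in the window above. Put $s_E=s_I=s$ and $\alpha=s^2\alpha'$ with $\alpha'>0$ fixed. Equations (5d,e) then say that $\sigma_Q$ is $s$ times a smooth positive function. At $s=0$ we have $\bar F_Q=F_Q$, and $B'\ne0$ at both roots. The implicit function theorem continues these roots and the background to small $s>0$, with their stability unchanged.

## 3 Discussion

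### 3.1 What has been simplified

The proof uses no expansion in the unretrieved overlaps, no eigenvectors or inverse of a random matrix, no nullclines and no cubic equation. It also gives somewhat more than the original argument. The feedback is proved to be Gaussian, and the order-of-magnitude capacity estimate becomes the inequality (9).

### 3.2 Scope of the result

As in [1], the passage from the network to (5) rests on a Gaussian assumption. Appendix III removes it for gains with finitely many values, which uniformly approximate any bounded gain. For smooth gains it remains an assumption. Some restriction is to be expected there, because random rate networks can be chaotic [12] and have exponentially many equilibria [13].

Stability and capacity refer to (5) and (6). Neither [1] nor this paper proves that each mean field solution is an attractor of the finite network. The spike statistics reported in [1] come from simulations and are not part of the theorem.

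## Appendix I: Deriving the mean field equations

### Three facts about the patterns

Let $(\xi,\eta)$ be an independent copy of $(\xi_i,\eta_i)$. The following hold typically.

**(P1)** *There is a constant $C$ with $\langle(b\cdot\eta_i)^2\rangle_E\le C|b|^2$ for all $b$.*

This is the standard norm bound [14, Theorem 4.4.5]. An $n\times d$ matrix with independent centred entries bounded by one has norm at most $C(\sqrt n+\sqrt d+t)$, with probability at least $1-2e^{-t^2}$. Take $n=N_E$, $d=p-1$ and $t=\sqrt n$.

**(P2)** *For each test function $\phi$, the difference $\langle\phi(\xi_i,b\cdot\eta_i)\rangle_E-\mathbb E\phi(\xi,b\cdot\eta)$ tends to zero, uniformly over bounded $b$.*

For a single $b$, Hoeffding's inequality makes any fixed deviation exponentially unlikely in $N$. A ball of fixed radius has an $\varepsilon$-net of $e^{O(p)}=e^{o(N)}$ points, and (P1) extends the estimate from the net to the ball. Countably many radii and test functions suffice.

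**(P3)** *The moment $\langle S^4\rangle_E$ is bounded. The foreground and background averages of $S$ both tend to $\bar S=\kappa_EJ_{EE}^2+\alpha\beta^2/(1-a)$.*

We have $S_j=(1-c)\langle K_Ew_{ij}^2\rangle_{i\in E}$. The term $i=j$ contributes $O(c)$, since $w_{jj}=O(1)$. For $i\ne j$, the variable $\sqrt{K_E}\,w_{ij}$ is $\sqrt{\kappa_E}J_{EE}$ plus $p$ independent centred terms. Each term is $O(K^{-1/2})$ and has variance $\beta^2/((1-a)K_E)$. So each moment of $\sqrt{K_E}\,w_{ij}$ is bounded, and its second moment tends to $\bar S$, even conditionally on the first pattern. Weights with disjoint index pairs are independent. Chebyshev's inequality, with Jensen's for $S^4$, now gives (P3).

### The feedback vanishes

Take a balanced state satisfying (G), and put $\omega^2=a(1-a)|b|^2$. The definition of the overlaps gives the exact identity

$$
\omega^2=\beta\,\langle y\,\nu\rangle_E. \tag{I-1}
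$$

By Cauchy–Schwarz and (P1), the right side is $O(\omega)$. Hence $\omega$ is bounded.

The definition of $v_Q$ gives

$$
v_E=\langle S\nu^2\rangle_E+(1-c)\kappa_IJ_{EI}^2\langle\nu^2\rangle_I,\qquad v_I=(1-c)\sum_R\kappa_RJ_{IR}^2\langle\nu^2\rangle_R. \tag{I-2}
$$

These are bounded above by (P3). They are also bounded away from zero, because boundedness of $h_I$ forces $|J_{II}|\nu_I\ge h_{Iex}-o(1)$.

Pass to a subsequence along which $h_Q$, $m$, $\omega$, $v_Q$ and the empirical law of the labels converge. By (G), the empirical law of $(x_i,\ell_i)$ on $E$ tends to that of $(x,\xi,y,S)$, where $x\sim N(0,v_E)$ is independent of $(\xi,y,S)$. Since $\max_\mu|b^\mu|\to0$, (P2) and Lindeberg's central limit theorem show that $y\sim N(0,\omega^2)$ is independent of $\xi$. By (3), and by (G) on $I$, the inputs have the stated Gaussian limits, with

$$
\sigma_E^2=v_E+\omega^2,\qquad\sigma_I^2=v_I.
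$$

A monotone function has countably many discontinuities, so the rates converge in law jointly with these variables. The population averages of $\nu$, $\xi\nu$, $\nu^2$, $y\nu$ and $S\nu^2$ converge as well, because Hölder's inequality bounds their moments of order $4/3$.

Now take the limit in (I-1). Using $\mathbb E[y\mid x+y]=\omega^2(x+y)/\sigma_E^2$ and (2), we get

$$
\omega^2=\beta\,\mathbb E\big[y\,F_E(h_E+\beta m\xi+x+y)\big]=\beta\bar f\,\omega^2 .
$$

Thus $\omega=0$ whenever $\lambda_0\ne1$.

### Reading off the equations

With $\omega\to0$, the last term of (4) has size at most $\sqrt p\,|b|=o(\sqrt K)$. Dividing (4) by $\sqrt K$ shows that $\nu_Q\to\nu_{Q0}$. The definitions of $\nu_E$, $m$ and $\nu_I$ then become (5a–c).

In the limit $y=0$, and $x$ is independent of $(\xi,S)$. By (P3), $\mathbb E[S\mid\xi]=\bar S$. Hence $\langle S\nu^2\rangle_E\to\bar Sq_E$, and (I-2) becomes (5d,e). ∎

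## Appendix II: Stability

Linearizing the excitatory equations in (6) gives

$$
\tau_E\,\delta\dot r_k=-\delta r_k+f_k(\delta h_E+k\beta\,\delta m),\qquad k=0,1.
$$

The factor $\sqrt K$ enters only through $\delta h_E$, which cancels in the combination $u=\delta r_1/f_1-\delta r_0/f_0$:

$$
\tau_E\dot u=-u+\beta\,\delta m .
$$

In terms of the original variables,

$$
u=\gamma\,\delta m+\Big(\frac1{f_1}-\frac1{f_0}\Big)\delta\nu_E,\qquad \gamma=\frac{1-a}{f_1}+\frac a{f_0}>0.
$$

In the coordinates $(\delta\nu_E,\delta\nu_I,u)$, the Jacobian is therefore

$$
\sqrt K\begin{pmatrix}M&0\\0&0\end{pmatrix}+L,\qquad M=\begin{pmatrix}\bar f/\tau_E&0\\0&f_I/\tau_I\end{pmatrix}J,\qquad L_{33}=\frac{\beta/\gamma-1}{\tau_E},
$$

with $L$ independent of $K$.

After division by $\sqrt K$, two of its eigenvalues converge to those of $M$. Since $\det M>0$, these lie in the left half-plane when $\operatorname{tr}M<0$, which is (7). The determinant of the Jacobian is $KL_{33}\det M+O(\sqrt K)$, so the third eigenvalue tends to $L_{33}$. This limit has the sign of $\beta-\gamma$.

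Differentiating $mB(m)=H(r_1)-H(r_0)$ gives $\gamma=B(m)+mB'(m)$. At the background, $\beta-\gamma=\beta-B(0)$. At a retrieval solution, $\beta-\gamma=-mB'(m)$. These are the criteria in (b). ∎

The criterion in [1] is $\Psi'(m)<1$, where $\Psi(m)=\bar F_E(H(\nu_{E0}-am)+\beta m)-(\nu_{E0}-am)$. It is the same condition, since $\Psi'(m)-1=f_1(\beta-\gamma)$.

## Appendix III: The Gaussian assumption for staircase gains

This appendix is not used in the proof of the theorem.

**Proposition.** *If $F_E$ and $F_I$ take values in a finite set $V$, then typically every balanced state satisfies (G).*

**Proof.** Condition on the patterns and fix a vector $\nu\in V^N$. The $x_i$ are then independent, with variances $v^{(i)}=c(1-c)\sum_jw_{ij}^2\nu_j^2$. We first find their distributions, and then take a union bound over $\nu$.

*Single neurons.* Typically, and uniformly in $\nu$,

$$
\big\langle|v^{(i)}-v_Q|\big\rangle_Q\to0,\qquad\Big\langle c\sum_j|w_{ij}|^3\Big\rangle_{i\in Q}\to0. \tag{III-1}
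$$

The second quantity has expectation $O(K^{-1/2}+c)$ over the patterns. The first vanishes for $Q=I$. For distinct $i,j\in E$, write $\sqrt{K_E}\,w_{ij}=t_j+g_{ij}$, where

$$
t_j=\sqrt{\kappa_E}J_{EE}+\frac{\beta\sum_\mu(\xi_j^\mu-a)}{(1-a)\sqrt{K_E}},\qquad g_{ij}=\frac{\beta\sum_\mu(\xi_i^\mu-a)(\xi_j^\mu-a)}{a(1-a)\sqrt{K_E}}.
$$

Put $\Delta_{ij}=2t_jg_{ij}+g_{ij}^2-\alpha\beta^2$ and $\Delta_{ii}=0$. Up to $O(c)$ and a term independent of $i$, the variance $v^{(i)}$ equals $(1-c)N_E^{-1}\sum_j\Delta_{ij}\nu_j^2$. So it suffices to show $\|\Delta\|=o(N)$ in probability. We have

$$
\mathbb E\|\Delta\|^4\le\mathbb E\operatorname{tr}\big[(\Delta^{T}\Delta)^2\big]=N_E^4\,\mathbb E[\Delta_{13}\Delta_{14}\Delta_{23}\Delta_{24}]+O(N^3).
$$

The variables $t_3,t_4,g_{13},g_{14},g_{23},g_{24}$ are uncorrelated. By the multivariate central limit theorem and the boundedness of each moment, they converge with all moments to independent Gaussians. Each limiting $g$ has mean zero and variance $\alpha\beta^2$. Given $t_3$ and $t_4$, the four limiting factors are independent and centred. The expectation therefore tends to zero, proving (III-1).

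By (III-1) and the Berry–Esseen theorem, all but $o(N)$ of the $x_i$ with $i\in Q$ have distribution functions within $o(1)$ of that of $N(0,v_Q)$. This is uniform over those $\nu$ for which $v_Q$ is bounded away from zero.

*The union bound.* Restrict to those $\nu$ for which

$$
\theta(\nu)=(h_E,h_I,m,\log v_E,\log v_I,b)\in\mathbb R^{p+4}
$$

lies in a ball of fixed radius. Every balanced state eventually lies in such a ball, by the bounds following (I-1) and (I-2), which did not use (G).

Fix $Q$, a test function $\phi$ and $\varepsilon\in(0,1)$. Let $Y_i=\phi(x_i,\ell_i)-\mathbb E\phi(x_i,\ell_i)$ for $i\in Q$, and $Y_i=0$ otherwise. With $F$ the gain of neuron $i$, put

$$
\pi_i^\nu(r)=\mathbb E\big[e^{\varepsilon Y_i}\mathbf 1\{F(h_i)=r\}\big],\qquad r\in V.
$$

Hoeffding's lemma gives $\sum_r\pi_i^\nu(r)\le e^{\varepsilon^2/2}<2$. By Markov's inequality and the independence of the rows of $(c_{ij})$,

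$$
\mathbb P\Big(\nu\text{ is an equilibrium and }\sum_iY_i\ge\varepsilon N\Big)\le e^{-\varepsilon^2N}\prod_i\pi_i^\nu(\nu_i). \tag{III-2}
$$

If $\pi_i^\nu$ did not depend on $\nu$, the sum of these products over $\nu$ would factorize. We reduce to that case.

Each set $F^{-1}(r)$ is an interval. By the first part of the proof, for all but $o(N)$ indices $\pi_i^\nu(r)$ is within $o(1)$ of its value for a Gaussian $x_i$. That value depends on $\nu$ only through $h_E,h_I,m,v_E,v_I,y_i$, and is uniformly continuous in them, uniformly in $i$. By (P1), a small change in $b$ changes $y_i$ little for most $i$.

Given $\delta>0$, we can therefore cut the ball into $e^{O(p)}$ cells with the following property, for large $N$. If $\theta(\nu)$ and $\theta(\nu')$ share a cell, then $\max_r|\pi_i^\nu(r)-\pi_i^{\nu'}(r)|\le\delta$ outside a set of $n=\lfloor\delta N\rfloor$ indices.

Fix one $\nu'$ in a cell, and sum over the exceptional set and over $\nu$. This gives

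$$
\sum_{\nu\text{ in the cell}}\ \prod_i\pi_i^\nu(\nu_i)\le\binom Nn(2|V|)^n\big(e^{\varepsilon^2/2}+|V|\delta\big)^N\le e^{3\varepsilon^2N/4}
$$

when $\delta$ is small. The sum of (III-2) over all cells is thus at most $e^{-\varepsilon^2N/4+O(p)}$, which tends to zero.

Apply this to $\pm\phi$ and to countably many test functions, radii and values of $\varepsilon$. Typically, every balanced state then has $\langle Y\rangle_Q\to0$. Together with the Berry–Esseen estimate, this is (G). ∎
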